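\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\avg}{avg}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf The Query Complexity of Stochastic Linear-quadratic Control Problems with Random Coefficients and Affine Constraints}
\author{Claude}
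\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\begin{minipage}{5.6in}
\noindent{\bf Abstract.} Duality reduces a stochastic linear-quadratic problem with finitely many affine constraints to a finite-dimensional quadratic program. We determine how many evaluations of the random coefficients are needed to compute that program. The dimensions are fixed, the cost is uniformly convex, and the coefficients are bounded Borel functions of $N$ Brownian increments, updated at $N$ dates. For small $\eps$ and $N\geq\eps^{-4}$, the best randomized algorithm with error $\eps$ uses $N^{\log_2\log(1/\eps)+O(1)}$ evaluations. In particular, no algorithm is polynomial in $N$ and $1/\eps$. This holds already for the optimal value of a scalar problem with one constraint and a Hessian of condition number arbitrarily close to one. If the control does not enter the diffusion, a polynomial in $1/\eps$ suffices, whatever $N$ is. Testing invertibility of the dual Hessian at a fixed small tolerance takes $N^{1+o(1)}$ evaluations.
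\end{minipage}
\end{center}

\section{Introduction}

Stochastic linear-quadratic problems (SLQ problems) are the standard examples of control problems with an explicit solution. When the coefficients are random, that solution is expressed through the backward stochastic Riccati equation of Bismut \cite{Bis}. Its solvability was proved by Tang \cite{Tang}, and under uniform convexity alone by Sun, Xiong and Yong \cite{SXY}. Gou, Huang, Long and Kang \cite{GHLK} added finitely many affine constraints. They showed that the multipliers maximize a concave quadratic polynomial whose coefficients come from the Riccati equation and from further backward equations. They observe that the latter are hard to solve, and they seek a formula in terms of the data with which invertibility of the quadratic part can be checked. This raises the question of how much work their reduction requires.

Approximation schemes are available for SLQ problems \cite{ABS}, for scalar stochastic Riccati equations \cite{HSWZ} and for control under expectation constraints \cite{PTZ}. Multilevel Picard methods have polynomial cost for nonlinearities that are Lipschitz in the gradient \cite{HJK}, but a controlled diffusion makes the Riccati equation quadratic in that variable. In multistage stochastic programming, scenario trees grow exponentially with the number of stages \cite{SN}. Multilevel estimators reach the rate $\eps^{-2}$ for a fixed number of smooth nested expectations \cite{SW,SHK}. The gradient methods of \cite{ZJ,CCG} avoid exponential growth in the horizon. They allow an error equal to $\eps$ times the horizon, and their general bounds are exponential in a power of $1/\eps$. These results do not decide whether SLQ problems with bounded random coefficients can be solved at polynomial cost.

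We show that they cannot, and we find the exact order of the cost. Suppose that the coefficients are bounded Borel functions of $N$ Brownian increments, updated at $N$ dates. Suppose also that the Hessian of the cost has its spectrum in $[1,\kappa]$, where $\kappa>1$. Put
\begin{equation}\label{d}
\vartheta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad d=\frac{\log(1/\eps)}{\vartheta}.
\end{equation}
Thus $d$ is the usual number of conjugate gradient steps for accuracy $\eps$. Let $Q(N,\eps)$ be the least number of paths along which a randomized algorithm must evaluate the coefficients to find the dual polynomial within $\eps$. We prove that, for small $\eps$ and $N\geq\eps^{-4}$,
\begin{equation}\label{main}
\Big(\frac{N}{\log^{22}N}\Big)^{\lfloor\log_2(d-c_0)\rfloor}\ \leq\ Q(N,\eps)\ \leq\ \eps^{-c_0}\,\big(N\log^2N\big)^{\log_2(d+c_0)} .
\end{equation}
The constant $c_0$ depends only on $\kappa$, the dimensions and the bound on the data. The two halves of \eqref{main} are our main contributions.
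\begin{enumerate}
\item The upper bound (Theorem \ref{upper}) covers matrix-valued and indefinite problems, and needs no continuity of the coefficients or boundedness of the feedback gain. It rests on an unbiased estimator of the $k$th Taylor coefficient of the Riccati solution, whose cost for fixed $k$ is $N^{\log_2k+o(1)}$. If the diffusion is uncontrolled, the dependence on $N$ disappears.
\item The lower bound (Theorem \ref{lower}) holds for all adaptive randomized algorithms. It already holds for the value and the multiplier of a scalar problem with one constraint. The construction has several layers. Each layer multiplies the cost by almost $N$, and roughly squares the gap between the two values that must be told apart.
\end{enumerate}
Together they give $Q(N,\eps)=N^{\log_2\log(1/\eps)+O(1)}$, uniformly in the stated range. The same arguments show that invertibility can be tested much more cheaply than the dual problem can be computed (Theorem \ref{test}).

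Several tools are borrowed. The algorithm uses Chebyshev approximation, length-squared sampling \cite{FKV}, randomized levels \cite{RG}, and martingale inequalities of Carleson and Fefferman type \cite{Gar}. The hard instances are broadcast processes on trees \cite{EKPS}. Measuring the information gained per query, so that lower bounds multiply under composition, is an idea from the work of Ben-David and Blais \cite{BB}. We also use a variant of the heavy and light edges of \cite{ST}, and self-normalized martingale bounds \cite{BT,PKL}. The forms of these tools that we need are proved below.

Section 2 sets up the model and gives the example behind the lower bound. Section 3 constructs the algorithm. Section 4 proves the lower bound and treats the invertibility test, and Section 5 concludes.

\section{Preliminaries}

\subsection{Problem Formulation}

Let $W$ be a one-dimensional Brownian motion on $[0,1]$ with augmented filtration $(\mathcal F_t)$. Controls $u$ are progressively measurable $\RR^m$-valued processes with $\|u\|^2=\EE\int_0^1|u|^2dt<\infty$. The $\RR^n$-valued state, the cost and the constraint functionals are
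\begin{align*}
dX&=(AX+Bu)\,dt+(CX+Du)\,dW,\qquad X(0)=\xi,\\
J(u)&=\EE\int_0^1\big(\ip{EX}{X}+2\ip{X}{Fu}+\ip{Iu}{u}+2\ip GX+2\ip Ku\big)dt+\EE\big[\ip{MX(1)}{X(1)}+2\ip H{X(1)}\big],\\
\mathcal C_i(u)&=\EE\int_0^1\big(\ip{\alpha_i}X+\ip{\beta_i}u\big)dt+\EE\ip{\gamma_i}{X(1)},\qquad i=1,\dots,l,
\end{align*}
where $E,I,M$ are symmetric.

\begin{prob}\label{P}
Minimize $J(u)$ subject to $\mathcal C_i(u)\leq a_i$ for $i\leq l'$ and $\mathcal C_i(u)=a_i$ for $l'<i\leq l$.
\end{prob}

For bounded data we can write
\[
J(u)=J(0)+2\ip bu+\ip{\cN u}u,\qquad \mathcal C_i(u)=\mathcal C_i(0)+\ip{\widetilde\rho_i}u,
\]
with a bounded self-adjoint operator $\cN$. Set $h=1/N$, $t_j=jh$ and $\omega_j=W(t_j)-W(t_{j-1})$. Fix $n,m,l\geq1$ and $c_*\geq\kappa>1$.

\begin{assumption}\label{A}
\emph{(i)} On $[t_j,t_{j+1})$, each time-dependent coefficient equals a Borel function of $(\omega_1,\dots,\omega_j)$. These functions are denoted by $A_j,B_j,\dots$. The terminal data $M,H,\gamma_i$ are Borel functions of $\omega=(\omega_1,\dots,\omega_N)$.

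\emph{(ii)} The entries of these functions, of $\xi$ and of $a$ are everywhere bounded by $c_*$.

\emph{(iii)} $\|u\|^2\leq\ip{\cN u}u\leq\kappa\|u\|^2$ for all $u$.
\end{assumption}

The Lagrangian dual function is the polynomial
\begin{equation}\label{dual}
\widetilde J(\lambda)=\min_u\Big\{J(u)+2\sum_i\lambda_i(\mathcal C_i(u)-a_i)\Big\}=\Theta_0+2\ip\Theta\lambda-\ip{\Gamma\lambda}\lambda,\qquad
\Gamma_{ik}=\ip{\widetilde\rho_i}{\cN^{-1}\widetilde\rho_k}.
\end{equation}
In the setting of \cite{GHLK}, $\Gamma$ is the matrix $\EE\int\rho^\top S^{-1}\rho\,dt$ of the invertibility assumption.

\begin{defn}
A \emph{query} is a point $\omega\in\RR^N$. Its answer is the list of the values at $\omega$ of all functions in Assumption \ref{A}(i). An algorithm knows $N,\xi,a$ and the fixed parameters. It may choose its queries adaptively and at random, and its other computations are free. We let $Q(N,\eps)$ be the least $Q$ for which some algorithm with at most $Q$ queries does the following: for all data satisfying Assumption \ref{A}, with probability at least $2/3$ it returns every entry of $(\Theta_0,\Theta,\Gamma)$ within $\eps$.
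\end{defn}

\begin{remark}
Simulating the coefficients conditionally on a given history takes one query, so the model includes nested Monte Carlo and regression methods. If $\Gamma$ is bounded below by a positive constant, the $\widetilde\rho_i$ are linearly independent and strong duality holds. The multiplier and the value of Problem \ref{P} are then the maximizer and the maximum of \eqref{dual} over $\{\lambda_i\geq0,\ i\leq l'\}$. Both are locally Lipschitz in $(\Theta_0,\Theta,\Gamma)$, so they are also obtained within $O(\eps)$.
\end{remark}

We write $\EE_j=\EE[\,\cdot\,|\mathcal F_{t_j}]$. On bounded Borel functions of $\omega$ this is integration over $\omega_{j+1},\dots,\omega_N$, and so it is defined at every point. Centering is denoted by $\partial Y_{j+1}=Y_{j+1}-\EE_jY_{j+1}$. Unless stated otherwise, the constants $c$ and those implied by $\lesssim$ and $O(\cdot)$ depend only on $n,m,l,\kappa,c_*$.

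\subsection{A Motivating Example}

\begin{example}\label{ex}
Let $n=m=l=1$, let $D_j\in\{0,1\}$ be deterministic, and let $0\leq M\leq\kappa-1$. Consider
\[
dX=Du\,dW,\quad X(0)=0,\qquad J(u)=\EE\Big[\int_0^1u^2dt+MX(1)^2\Big],\qquad \EE[MX(1)]=1 .
\]
Assumption \ref{A} holds, and $\widetilde J(\lambda)=-2\lambda-\Gamma\lambda^2$. If $\Gamma>0$, the optimal value is $1/\Gamma$ and the multiplier is $-1/\Gamma$.

We may take $u=0$ where $D=0$, and then $\|u\|^2=\EE X(1)^2$. Since $\EE X(1)=0$, putting $\lambda=1$ gives
\begin{equation}\label{GV}
\Gamma=\EE[1+M]-V_0,\qquad V_0=\min_u\EE\big[(1+M)(1+X(1))^2\big].
\end{equation}
On an interval with $D_j=1$, martingale representation allows any centered square-integrable increment of $X$. Dynamic programming and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{means}
V_N=1+M,\qquad V_j=\begin{cases}\EE_jV_{j+1},&D_j=0,\\ \big(\EE_j[V_{j+1}^{-1}]\big)^{-1},&D_j=1.\end{cases}
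\end{equation}
So one must evaluate a tree of arithmetic and harmonic means. For two numbers with relative gap $\delta$, these means differ by an amount of order $\delta^2$. To know which mean applies, one must find out whether the uncertainty between the two numbers is resolved at controlled or at uncontrolled dates. Section 4 shows that this costs a factor of almost $N$, and that the difficulty can be repeated $r$ times while $\delta^{2^r}$ exceeds the tolerance.
\end{example}

\section{Computation of the Dual Problem}

Throughout this section $\eps$ is small and $N\geq\eps^{-4}$. The polynomial \eqref{dual} is determined by its values at $0$, $\pm e_i$ and $e_i+e_k$, where the $e_i$ are the coordinate vectors. At each of these points, we append a constant coordinate to the state. Up to a known constant, the Lagrangian then becomes a cost with $G=K=H=0$, bounded data and the same $\cN$. It is therefore enough to compute $\min J$ when $G=K=H=0$.

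\subsection{Taylor Coefficients of the Riccati Solution}

Put $w_j=\omega_j\mathbf 1_{\{|\omega_j|\leq h^{1/3}\}}$. Then $\EE w_j=0$, $\EE w_j^2\leq h$ and $\EE|\omega_j-w_j|^2\lesssim h^3$. Define
\begin{gather*}
v_{j+1}=\int_{t_j}^{t_{j+1}}u\,dW,\qquad \Phi_{j+1}=\mathrm{Id}+C_jw_{j+1}+A_jw_{j+1}^2,\qquad\Psi_{j+1}=D_j+B_jw_{j+1},\\
X_0=\xi,\qquad X_{j+1}=\Phi_{j+1}X_j+\Psi_{j+1}v_{j+1},\\
J_N(u)=\EE\sum_{j<N}\big(\ip{E_jX_j}{X_j}w_{j+1}^2+2\ip{X_j}{F_jv_{j+1}}w_{j+1}+\ip{I_jv_{j+1}}{v_{j+1}}\big)+\EE\ip{MX_N}{X_N}.
\end{gather*}
The map $u\mapsto v$ is an isometry onto the square-integrable martingale difference sequences of $(\mathcal F_{t_j})$. We often omit the index $j+1$.

\begin{lem}\label{disc}
$|J(u)-J_N(u)|\lesssim h^{1/3}(|\xi|^2+\|u\|^2)$ for all $\xi$ and $u$.
\end{lem}

\begin{proof}
Let $|\xi|^2+\|u\|^2=1$. Standard estimates give $\sup_t\EE|X(t)|^2\lesssim1$ and $\sum_j\int_{t_j}^{t_{j+1}}\EE|X(t)-X(t_j)|^2dt\lesssim h$. We have $X(t_{j+1})=\Phi X(t_j)+\Psi v+r_{j+1}$, where, with integrals over $[t_j,t_{j+1}]$,
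\begin{align*}
r_{j+1}={}&\int A_j(X-X(t_j))\,dt+\int C_j(X-X(t_j))\,dW\\
&+A_jX(t_j)(h-w^2)+C_jX(t_j)(\omega_{j+1}-w)+B_j\Big(\int u\,dt-vw\Big).
\end{align*}
Using $|w|\leq h^{1/3}$ and $\EE_j\int u\,dt=\EE_j[v\omega_{j+1}]$, we obtain
\[
\sum_j\EE|r_{j+1}|^2\lesssim h^{2/3},\qquad h^{-1}\sum_j\EE|\EE_jr_{j+1}|^2\lesssim h .
\]
The error $e_j=X(t_j)-X_j$ satisfies $e_{j+1}=\Phi e_j+r_{j+1}$. Hence
\[
\EE|e_{j+1}|^2\leq(1+ch)\EE|e_j|^2+h^{-1}\EE|\EE_jr_{j+1}|^2+2\EE|r_{j+1}|^2,
\]
and $\max_j\EE|e_j|^2\lesssim h^{2/3}$. The terms of $J$ and $J_N$ that contain $I$ coincide. The other terms differ by $O(h^{1/3})$, by the Cauchy--Schwarz inequality and the same identity for $\EE_j\int u\,dt$.
\end{proof}

Write $J_N(u)=J_N(0)+2\ip{b_N}u+\ip{\cN_Nu}u$. By polarization, $J_N(0)$, $b_N$ and $\cN_N$ are within $O(h^{1/3})$ of $J(0)$, $b$ and $\cN$ in norm.

Now minimize $\|u\|^2+zJ_N(u)$ for a small parameter $z$. Dynamic programming gives the value $\ip{P_0(z)\xi}\xi$, where $P_N=zM$ and
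\begin{gather*}
P_j=\EE_j\big[zE_jw^2+\Phi^\top P_{j+1}\Phi\big]-\EE_j\big[L^\top(1+\mathcal S)^{-1}L\big],\\
L=\partial\big(zF_j^\top w+\Psi^\top P_{j+1}\Phi\big),\qquad \mathcal Sv=\partial\big((zI_j+\Psi^\top P_{j+1}\Psi)v\big).
\end{gather*}
Indeed, the part of the one-step cost at the state $x$ that involves the centered variable $v$ is $\EE_j[2\ip v{Lx}+\ip v{(1+\mathcal S)v}]$. By backward induction and the Neumann series, $P_j(z)=\sum_{k\geq1}z^kP_j^{(k)}$ converges in the supremum norm near $z=0$. The radius of convergence plays no role. The minimum also equals $zJ_N(0)-z^2\ip{b_N}{(1+z\cN_N)^{-1}b_N}$, so
\begin{equation}\label{mom}
\ip{P_0^{(1)}\xi}\xi=J_N(0),\qquad \ip{P_0^{(k)}\xi}\xi=(-1)^{k-1}\ip{b_N}{\cN_N^{k-2}b_N}\quad(k\geq2).
\end{equation}
Comparing powers of $z$ gives
\begin{equation}\label{lin}
P^{(k)}_N=g^{(k)}_N,\qquad P_j^{(k)}=\EE_j\big[\Phi^\top P^{(k)}_{j+1}\Phi\big]+g_j^{(k)} .
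\end{equation}
Here $g^{(1)}_N=M$ and $g_j^{(1)}=\EE[w^2]E_j$. For $k\geq2$ we have $g^{(k)}_N=0$ and
\begin{equation}\label{src}
g_j^{(k)}=\sum_{r\geq2}\ \sum_{k_1+\dots+k_r=k}(-1)^{r-1}\,\EE_j\big[L^{(k_1)\top}\mathcal S^{(k_2)}\cdots\mathcal S^{(k_{r-1})}L^{(k_r)}\big],
\end{equation}
with all $k_i\geq1$.

Observe that $L^{(k)}=D_j^\top\partial P^{(k)}_{j+1}+\partial(wU^{(k)})$, where $U^{(k)}$ is affine in $P_{j+1}^{(k)}$ and polynomial in $w$ and the coefficients. Keep the factors $\partial P$ as they are, and express every other centering through an independent copy of $\omega_{j+1}$. Each entry of the term $(k_1,\dots,k_r)$ in \eqref{src} then becomes a sum of at most $c^r$ \emph{monomials}
\begin{equation}\label{mono}
f_j=\mathsf a_j\,\EE_j[\theta_j\theta_j'\Pi_j]\quad(j<N),\qquad f_N=0 .
\end{equation}
The expectation is over the copies, and the factors are as follows.
\begin{itemize}
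\item $\mathsf a_j$ is a signed product of entries of the coefficients at date $j$, and $|\mathsf a_j|\leq c^r$.
\item $\theta_j$ is either $w$ or an entry of $\partial P^{(k_1)}_{j+1}$. Likewise, $\theta'_j$ is either $w$ or an entry of $\partial P_{j+1}^{(k_r)}$.
\item $\Pi_j$ is a product of factors $w$ and of entries of the matrices $P^{(k_i)}_{j+1}$.
\end{itemize}
Each factor of $\theta_j\theta'_j\Pi_j$ is evaluated at one of the copies, and each index $i\leq r$ supplies at most one factor involving $P$. We give that factor the \emph{degree} $k_i$, and we give $w$ the degree $0$.

\subsection{Samplers}

An estimator of the sum $\EE\sum_jf_j$ is not enough for a recursion. We need one that can be integrated against adapted weights. Write $Z^*=\max_j|Z_j|$.

\begin{defn}
Let $f_j$, $0\leq j\leq N$, be bounded real Borel functions of $(\omega_1,\dots,\omega_j)$. A \emph{sampler} for $f$ is a randomized procedure that receives a date $i$ and a point $\omega$, and returns numbers $\hat f_i,\dots,\hat f_N$. It has \emph{size} $\mathsf v$ and \emph{cost} $\mathsf c$ if the following holds whenever $\omega_1,\dots,\omega_i$ are fixed and the other coordinates have their Gaussian law. The expected number of queries is at most $\mathsf c$, and
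\begin{equation}\label{samp}
\EE\sum_{j\geq i}Z_j\hat f_j=\EE\sum_{j\geq i}Z_jf_j,\qquad \Big\|\sum_{j\geq i}Z_j\hat f_j\Big\|_2\leq\mathsf v\,\|Z^*\|_2
\end{equation}
for all square-integrable weights $Z_j=Z_j(\omega_1,\dots,\omega_j)$.
\end{defn}

We call $f$ the \emph{drift} of the process $P_i=\EE_i\sum_{j\geq i}f_j$. Drawing a fresh continuation of a given history and taking $Z\equiv1$ produces an unbiased sample of $P_i$ at that history, with second moment at most $\mathsf v^2$. Samplers can also be added. Choose one of them with probability proportional to its size, and divide its output by that probability. The sizes add up, and the cost is at most the largest cost.

A finite adapted sequence $(x_j)$ in a filtration $(\mathcal H_j)$ is called \emph{Carleson} if $\EE[\sum_{s\geq j}x_s^2|\mathcal H_j]$ is bounded by an absolute constant. In the next three lemmas all implied constants are absolute.

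\begin{lem}\label{carl}
\emph{(i)} If $x$ is Carleson and $Z,y$ are adapted and square-integrable, then
\[
\EE\sum_jZ_j^2x_j^2\lesssim\|Z^*\|_2^2,\qquad \EE\Big(\sum_j|x_jy_j|\Big)^2\lesssim\EE\sum_jy_j^2 .
\]
\emph{(ii)} If the drift of $P$ has a sampler of size $1$, then $|P|\leq1$. Moreover, the increments of $P$ along any increasing sequence of dates are Carleson, and so is $(\partial P_j)$.
\end{lem}

\begin{proof}
(i) Let $Z_j^*$ be the running maximum of $|Z|$, started from $0$. The first inequality follows from
$\sum_jZ_j^{*2}x_j^2=\sum_s(Z_s^{*2}-Z_{s-1}^{*2})\sum_{j\geq s}x_j^2$.
For the second, put $Y_j=\sum_{s\leq j}|x_sy_s|$. The Cauchy--Schwarz inequality and the first inequality give
\[
\|Y^*\|_2^2\leq2\,\EE\sum_jY_j|x_jy_j|\lesssim\|Y^*\|_2\Big(\EE\sum_jy_j^2\Big)^{1/2}.
\]
(ii) Taking $Z_j=\operatorname{sign}f_j$ in \eqref{samp} gives $\EE_i\sum_{j\geq i}|f_j|\leq1$. Thus $|P|\leq1$, and for $p<q$,
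\[
\EE_p(P_q-P_p)^2\leq\EE_p[P_q^2-P_p^2]+2\,\EE_p\sum_{p\leq j<q}|f_j| .
\]
Over consecutive intervals, the conditional expectations of the right sides sum to at most $3$. Each increment is bounded by $2$, and centering does not increase conditional second moments.
\end{proof}

The next lemma estimates a product with a second moment that is small when the factors are small, even though the samples have variance of order one.

\begin{lem}\label{prod}
Suppose that independent unbiased samples of two numbers $x$ and $y$ are available, with variances at most $2$ and $s^2$ respectively, and that $|x|\leq2$. From $O(\log^2N)$ samples of $x$ on average, one can generate a random integer $\nu\geq0$ with $\EE\nu=1$ and the following property. Let $\bar x,\bar y$ be means of $\nu$ fresh samples, and put $T=\nu\bar x\bar y$, with $T=0$ if $\nu=0$. Then
\[
\EE T=xy,\qquad \EE T^2\lesssim y^2+s^2(x^2+h),\qquad\PP(T\neq0)\lesssim x^2+h .
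\]
\end{lem}

\begin{proof}
Run stages $t=0,1,\dots,\lceil\log_2N\rceil$. At stage $t$, a median of means of $O(2^t\log N)$ new samples gives a number $\tilde x_t$ with $\PP(|\tilde x_t-x|>2^{-t/2})\leq N^{-2}$. If $|\tilde x_t|\geq2\cdot2^{-t/2}$, or if this is the last stage, return $\nu=2^t$. Otherwise toss a fair coin, and either return $\nu=0$ or go on. Stage $t$ is reached with probability at most $2^{-t}$, which gives the bound on the number of samples.

Imagine that all $\tilde x_t$ are generated in advance, and let $\tau$ be the first stage at which $2^t$ would be returned. Given $\tau$, we have $\nu=2^\tau$ with probability $2^{-\tau}$, and $\nu=0$ otherwise. In particular $\EE\nu=1$. Outside an event of probability $O(h)$, all $\tilde x_t$ have the stated accuracy, and then $2^{-\tau}\leq x^2+h$ and $x^22^\tau\leq18$. Since always $2^\tau\leq2N$, we get $x^2\EE\nu^2\lesssim1$ and $\PP(\nu>0)\lesssim x^2+h$. It remains to note that
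\[
\EE[T^2|\nu]\leq y^2(\nu^2x^2+2\nu)+s^2(\nu x^2+2\cdot\mathbf 1_{\{\nu>0\}}).\qedhere
\]
\end{proof}

Set $\varsigma=\log_2(N\log^2N)$, so that $k^\varsigma=(N\log^2N)^{\log_2k}$. The following lemma is the main step.

\begin{lem}\label{key}
Consider a monomial \eqref{mono} with $k_1+\dots+k_r=k$ and $|\mathsf a_j|\leq1$. Let $\mathsf K\geq1$. Suppose that the drift of every entry of a matrix $P^{(k_i)}$ occurring in it has a sampler of size $1$ and cost $\mathsf Kk_i^\varsigma$. Then $f$ has a sampler of size $O(1)$ and cost $O(\mathsf Kk^\varsigma)$.
\end{lem}

\begin{proof}
One query at $\omega$ reveals all $\mathsf a_j$. An entry of $\partial P_{j+1}$ is sampled as the difference of two independent samples of $P_{j+1}$, the second taken at a fresh copy of $\omega_{j+1}$. Its variance is at most $2$. Products are sampled as products of independent samples. Thus a sample of $\Pi_j$ has second moment at most $1$. It costs at most $\mathsf Kk^\varsigma$, because $t\mapsto t^\varsigma$ is superadditive.

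\smallskip\noindent\emph{Case 1: both $\theta$ and $\theta'$ have degree at most $k/2$.}
For each date $i\leq j<N$, draw the copies occurring in \eqref{mono}, independently of $\omega$. Apply Lemma \ref{prod} with $x=\theta_j$ and $y=\theta'_j$, and call the result $T_j$. Then draw a Poisson number, with mean $|T_j|$, of samples of $\Pi_j$. Let $\hat f_j$ be their sum multiplied by $\mathsf a_j\operatorname{sign}T_j$, and let $\hat f_N=0$.

Condition on $\omega$ and on the copies, and put $e_j^2=\theta_j^2+\theta_j'^2+h$. Lemma \ref{prod} and the Cauchy--Schwarz inequality bound the means of both $T_j^2$ and $|T_j|$ by $O(e_j^2)$. So the $\hat f_j$ are conditionally independent, with means $\mathsf a_j\theta_j\theta'_j\Pi_j$ and second moments $O(e_j^2)$. This gives the identity in \eqref{samp}.

By Lemma \ref{carl}(ii), $(e_j)$ is Carleson in the filtration generated by $\omega_1,\dots,\omega_j$ and the copies drawn at dates up to $j$. Lemma \ref{carl}(i) now yields
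\[
\EE\Big(\sum_jZ_j\hat f_j\Big)^2\lesssim\EE\Big(\sum_j|\theta_j|\,|Z_j\theta_j'|\Big)^2+\EE\sum_jZ_j^2e_j^2\lesssim\|Z^*\|_2^2 .
\]
The expected total number of samples of the $\Pi_j$ is $\EE\sum_j|T_j|\lesssim1$. Hence the cost is
\[
O\big(N\log^2N\cdot\mathsf K(k/2)^\varsigma+\mathsf Kk^\varsigma\big)=O(\mathsf Kk^\varsigma).
\]

\smallskip\noindent\emph{Case 2: one of them, say $\theta$, has degree $k'>k/2$.}
Write $\theta=\partial P$, where $P$ is a scalar process with drift $\phi$, and put $k''=k-k'\geq1$. Identify the copy at which $\theta_j$ is evaluated with $\omega_{j+1}$. Integrate $\mathsf a_j\theta_j'\Pi_j$ over the other copies, center the result, and call it $\chi_{j+1}$. Then
\[
f_j=\EE_j[\chi_{j+1}\,\partial P_{j+1}].
\]
Since $|\chi_{j+1}|\leq4$ and $\EE_j\chi_{j+1}^2\leq\EE_j\theta_j'^2$, the martingale differences $\chi_j$ are Carleson. Each has unbiased samples of variance $O(1)$ and cost $O(\mathsf Kk''^\varsigma)$.

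Samples of $P$ are the expensive ones, so we evaluate $P$ only on a coarser grid. Let
\[
\varrho=(k/k')^\varsigma/\log^2N<N,\qquad \ell=\min\{N,\lceil N/\varrho\rceil\}\leq2N/\varrho .
\]
Split the dates $i,\dots,N-1$ into windows $[p,q)$ of length $\ell$, the last one possibly shorter. For a window put $x=P_q-P_p$. If $j\in[p,q)$, then $P_{j+1}=\EE_{j+1}[P_q+\sum_{j<s<q}\phi_s]$. Since $\EE_j\chi_{j+1}=0$, it follows that
\begin{equation}\label{win}
f_j=\EE_j\Big[\chi_{j+1}\Big(x+\sum_{j<s<q}\phi_s\Big)\Big].
\end{equation}

For each window, generate $\nu$ and $\bar x$ from samples of $x$ as in Lemma \ref{prod}. If $\varrho<1$ there is just one window, and we take $\nu=1$ instead. Let $\bar\chi_{j+1}$ and $\tilde\chi_{j+1}$ be means of $\nu\ell$ and of $\ell$ fresh samples of $\chi_{j+1}$, respectively. Finally, run the sampler of $\phi$ once, at the same $(i,\omega)$. Return $\hat f_N=0$ and, for $j\in[p,q)$,
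\begin{equation}\label{fhat}
\hat f_j=\nu\bar x\,\bar\chi_{j+1}+\tilde\chi_{j+1}\Sigma_j,\qquad \Sigma_j=\sum_{j<s<q}\hat\phi_s .
\end{equation}

Fix weights $Z$. For a window put $y=\sum_{p\leq j<q}Z_j\chi_{j+1}$, and put $Y_s=\sum_{p\leq j<s}Z_j\chi_{j+1}$ for $s\in[p,q)$. Set $Y_N=0$. Doob's inequality and Lemma \ref{carl} give
\begin{equation}\label{Y}
\|Y^*\|_2^2\leq4\sum_{\rm windows}\EE y^2=4\,\EE\sum_jZ_j^2\chi_{j+1}^2\lesssim\|Z^*\|_2^2 .
\end{equation}

Consider the first term of \eqref{fhat}. Given $\omega$, the windows contribute independently to $\sum_jZ_j\hat f_j$. Each contribution is the variable $T$ of Lemma \ref{prod} for the pair $(x,y)$, with
\[
s^2\lesssim\ell^{-1}\sum_{p\leq j<q}Z_j^2\leq\max_{j\leq q}Z_j^2 .
\]
The total therefore has mean $\EE\sum xy$. Its second moment is at most a constant times
\[
\EE\Big(\sum_{\rm windows}|xy|\Big)^2+\EE\sum_{\rm windows}\Big(y^2+(x^2+h)\max_{j\leq q}Z_j^2\Big)\lesssim\|Z^*\|_2^2 .
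\]
Here we used \eqref{Y} and Lemma \ref{carl} in the filtration of the endpoints of the windows. If $\varrho<1$, the single contribution has conditional second moment $O(y^2+s^2)$, and the same bound holds.

Consider the second term of \eqref{fhat}. If $\tilde\chi$ is replaced by $\chi$, its contribution is $\sum_sY_s\hat\phi_s$. By \eqref{samp} and \eqref{Y}, this has mean $\EE\sum_sY_s\phi_s$ and norm $O(\|Z^*\|_2)$. The remainder is $\sum_jZ_j(\tilde\chi_{j+1}-\chi_{j+1})\Sigma_j$. Given $\omega$ and $\hat\phi$, its terms are independent and centered. Its second moment is therefore at most a constant times
\begin{equation}\label{rem}
\ell^{-1}\sum_j\EE(Z_j\Sigma_j)^2 .
\end{equation}
Let $j$ run through one residue class modulo $\ell$. The corresponding sums $\Sigma_j$ have disjoint ranges. For any choice of signs we thus have $\sum_j\pm Z_j\Sigma_j=\sum_sZ'_s\hat\phi_s$, where $Z'$ is adapted and $|Z_s'|\leq Z^*$. Apply \eqref{samp} and average over the signs. This bounds the sum of $\EE(Z_j\Sigma_j)^2$ over the class by $\|Z^*\|_2^2$. There are $\ell$ classes, so \eqref{rem} is at most $\|Z^*\|_2^2$.

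The size is therefore $O(1)$. By \eqref{win}, the two means add up to $\EE\sum_jZ_jf_j$.

It remains to bound the cost. If $\varrho\geq1$ there are at most $2\varrho$ windows, and the sampler of $\phi$ is called $O(\varrho\log^2N)$ times on average. If $\varrho<1$ it is called three times. Either way these calls cost $O(\mathsf Kk^\varsigma)$. On average at most $2N\ell$ samples of $\chi$ are drawn, and
\[
N\ell\,k''^\varsigma\leq2N^2\log^2N\,(k'k''/k)^\varsigma\leq2N^2\log^2N\,(k/4)^\varsigma\leq2k^\varsigma.\qedhere
\]
\end{proof}

\subsection{The Upper Bound}

\begin{prop}\label{coef}
For every $k\geq1$, the drift of each entry of $P^{(k)}$ has a sampler of size $c^k$ and cost $c^kk^\varsigma$. If $D=0$, the cost can be taken to be $c^k$.
\end{prop}

\begin{proof}
We first pass from $g=g^{(k)}$ to the solution $P$ of \eqref{lin}. Run samplers of size $\mathsf v$ for all entries of $g$ at the same $(i,\omega)$, and put
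\[
\hat P_{N+1}=0,\quad\hat P_N=\hat g_N,\quad \hat P_j=\Phi_{j+1}^\top\hat P_{j+1}\Phi_{j+1}+\hat g_j,\qquad \hat f_j=\hat P_j-\hat P_{j+1}.
\]
The identity in \eqref{samp} says that $\hat g_j$ has conditional mean $g_j$ given $\omega_1,\dots,\omega_j$. By backward induction $\hat P_j$ has conditional mean $P_j$. Hence the conditional mean of $\hat f_j$ is the drift of $P$.

For matrix weights $Z$, summation by parts in the trace inner product gives $\sum_j\ip{Z_j}{\hat f_j}=\sum_j\ip{Z_j+Y_j}{\hat g_j}$, where
\[
Y_i=0,\qquad Y_{j+1}-Y_j=\Phi_{j+1}(Z_j+Y_j)\Phi_{j+1}^\top-(Z_j+Y_j).
\]
This increment has conditional mean $O(h|Z_j+Y_j|)$ and conditional second moment $O(h|Z_j+Y_j|^2)$. The inequalities of Doob and Gronwall give $\|Y^*\|_2\lesssim\|Z^*\|_2$. So passing from $g$ to $P$ multiplies size and cost by a constant.

One query gives $g^{(1)}$ exactly, and $\sum_j|g^{(1)}_j|\lesssim1$. For $k\geq2$, rescale the factors of each monomial, apply Lemma \ref{key}, and add the resulting samplers. By induction the cost is at most $c^kk^\varsigma$. For a suitable $c\geq1$, the sizes are bounded by the numbers
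\[
\mathsf v_1=c,\qquad\mathsf v_k=\sum_{r\geq2}c^r\sum_{k_1+\dots+k_r=k}\mathsf v_{k_1}\cdots\mathsf v_{k_r}.
\]
Their generating function solves $\mathsf V=cz+c^2\mathsf V^2/(1-c\mathsf V)$. It is analytic at $0$ by the implicit function theorem, so $\mathsf v_k$ grows at most exponentially.

If $D=0$, only monomials in which both $\theta$ and $\theta'$ are factors $w$ remain. In Case 1 we may then take $T_j=\theta_j\theta'_j$, which needs no query. The proof of that case then applies with $\varsigma$ replaced by $1$.
\end{proof}

\begin{thm}\label{upper}
There are $c_0,\eps_0>0$, depending only on $n,m,l,\kappa,c_*$, such that for $\eps\leq\eps_0$ and $N\geq\eps^{-4}$,
\[
Q(N,\eps)\leq\eps^{-c_0}(N\log^2N)^{\log_2(d+c_0)} .
\]
For data that satisfy Assumption \ref{A} with $D=0$, at most $\eps^{-c_0}$ queries suffice, for every $N$.
\end{thm}

\begin{proof}
Let $\mathcal T_q$ be the Chebyshev polynomial of degree $q=\lceil d\rceil+q_0$, where $q_0$ is a constant. Define a polynomial $p$ of degree $q-1$ by
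\[
1-xp(x)=\mathcal T_q\Big(\frac{\kappa+1-2x}{\kappa-1}\Big)\Big/\mathcal T_q\Big(\frac{\kappa+1}{\kappa-1}\Big).
\]
The denominator equals $\cosh(q\vartheta)$, and the coefficients of $p$ are bounded by $c^q$. The spectrum of $\cN_N$ lies within $O(h^{1/3})$ of $[1,\kappa]$. On it the numerator is bounded by $\cosh(cqh^{1/6})$, which is at most $2$ for small $\eps$. Lemma \ref{disc} therefore gives
\[
\big|\min J-J_N(0)+\ip{b_N}{p(\cN_N)b_N}\big|\lesssim h^{1/3}+e^{-q\vartheta}\leq\eps^{4/3}+e^{-q_0\vartheta}\eps .
\]
By the choice of $q_0$ and $\eps_0$, this is as small a multiple of $\eps$ as we wish.

By \eqref{mom} and Proposition \ref{coef}, the number $J_N(0)-\ip{b_N}{p(\cN_N)b_N}$ has an unbiased estimator with standard deviation at most $c^q$ and cost at most $c^q(q+1)^\varsigma$. Average $O(c^{2q}\eps^{-2})$ copies at each of the finitely many points $\lambda$. By Chebyshev's inequality, all coefficients of \eqref{dual} are then found within $\eps$ with probability at least $5/6$. Abort if the number of queries exceeds six times the bound on its mean. This lowers the probability of success by at most $1/6$. Since $c^q\leq\eps^{-O(1)}$, the first claim follows.

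If $D=0$, the factor $(q+1)^\varsigma$ is absent. When $N<\eps^{-4}$ we subdivide the grid, because a query for the finer grid is answered by one query for the original grid.
\end{proof}

\section{The Lower Bound and the Invertibility Test}

We now construct hard instances of Example \ref{ex}. Adding inactive coordinates and trivial constraints embeds them in any larger dimensions.

\subsection{The Hard Instances}

Let $N$ be large in terms of $\kappa$, and let $r\geq1$ satisfy $2^r\leq\vartheta^{-1}\log N$. In this section we put
\[
k=\Big\lfloor\frac{N/r-1}2\Big\rfloor,\qquad\sigma=k^{-1/2},\qquad \eta=\tfrac14\tanh^2(2^{-r}),\qquad
\psi(g)=(1-\eta)\max\{-1,\min\{1,g/\eta\}\}.
\]
The function $\psi$ is odd, $\eta^{-1}$-Lipschitz, and bounded by $1-\eta$. Let $\mathsf G$ be $\sigma$ times a sum of $k$ independent uniform signs. Its atoms are $2\sigma$ apart and have mass at most $\sigma\leq\eta$. Hence $\PP(|\mathsf G|<\eta)\leq2\eta$, and
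\begin{equation}\label{psi}
\EE\psi(\mathsf G)^2\geq1-4\eta=1/\cosh^2(2^{-r}).
\end{equation}

We define recursively a random tree of \emph{level} $i$ and \emph{sign} $\bb\in\{\pm1\}$. At level $0$ it is a single leaf with label $\bb$. At level $i\geq1$, its top layer has the addresses
\[
(x_1,y_1,\dots,x_k,y_k,e)\in\{\pm1\}^{2k}\times\{1,\dots,N^4\}.
\]
The prefixes $v_t=(x_1,y_1,\dots,x_{t-1},y_{t-1})$, $1\leq t\leq k$, are called \emph{nodes}. Every node $v$ carries an independent uniform sign $s_v$. For an address put
\[
g^{+}=\sigma\sum_{t=1}^ks_{v_t}x_t,\qquad g^{-}=\sigma\sum_{t=1}^ks_{v_t}y_t .
\]
Given $s$, every address independently receives a sign with mean $\psi(g^{\bb})$. An independent tree of level $i-1$ with that sign is attached there, and we call it a \emph{subtree}. Only the labels of the leaves can be observed.

A tree of level $r$ defines an instance of Example \ref{ex} as follows. Each layer occupies $2k+1$ consecutive dates, with the top layer first. The coordinates $x_t$ and $y_t$ are the signs of the corresponding Brownian increments. The coordinate $e$ records which of $N^4$ intervals of equal probability contains its increment. We set $D=1$ on the time intervals that produce a coordinate $y_t$, and $D=0$ elsewhere. Thus $\omega$ selects a leaf. We put $M=\kappa-1$ if its label is $+1$, and $M=0$ otherwise. A query reveals exactly one label.

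\begin{lem}\label{gap}
There are deterministic numbers $\Gamma^+,\Gamma^-$ with
\[
\Gamma^--\Gamma^+\geq\tfrac14\exp(-2^r\vartheta)
\]
such that a tree of level $r$ and sign $\bb$ satisfies $|\Gamma-\Gamma^{\bb}|\leq N^{-1/2}$ with probability at least $0.99$. If $r=1$, then $\Gamma^+=0$. If $r\geq2$, then $\Gamma^+\geq e^{-2\vartheta-1}$.
\end{lem}

\begin{proof}
Suppose first that, wherever a coordinate $e$ is chosen, the average of the $N^4$ signs equals its mean exactly. We claim that \eqref{means} then gives the same value $a_i^\pm$ for all trees of level $i$ and sign $\pm1$. At level $0$ we have $a_0^+=\kappa$ and $a_0^-=1$. At level $i+1$, averaging over $e$ gives $\varphi_i(g^{\bb})$, where
\[
\varphi_i(g)=\frac{a_i^++a_i^-}2\,\big(1+\delta_i\psi(g)\big),\qquad\delta_i=\frac{a_i^+-a_i^-}{a_i^++a_i^-}.
\]
By backward induction, the value at a node depends only on its depth and on the current partial sum of $g^{\bb}$. This sum moves by $\pm\sigma$ with equal probabilities. It moves at uncontrolled dates if $\bb=+1$, and at controlled dates if $\bb=-1$. Hence
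\[
a_{i+1}^+=\EE\varphi_i(\mathsf G)=\frac{a_i^++a_i^-}2,\qquad a_{i+1}^-=\big(\EE[\varphi_i(\mathsf G)^{-1}]\big)^{-1}.
\]

Define $\vartheta_i>0$ by $a_i^-/a_i^+=\tanh^2(\vartheta_i/2)$. Then $\vartheta_0=\vartheta$ and $\delta_i=1/\cosh\vartheta_i$. By symmetry and Jensen's inequality,
\[
\frac{a_{i+1}^+}{a_{i+1}^-}=\EE\frac1{1-\delta_i^2\psi(\mathsf G)^2}\geq\frac1{1-\delta_i^2\,\EE\psi(\mathsf G)^2}.
\]
With \eqref{psi}, this gives
\[
\cosh(\vartheta_{i+1}/2)\leq\cosh\vartheta_i\cosh(2^{-r})\leq\cosh(\vartheta_i+2^{-r}).
\]
Therefore $\vartheta_r\leq2^r\vartheta+2$, and $a_r^+-a_r^-\geq2\delta_r\geq2e^{-\vartheta_r}\geq\frac14\exp(-2^r\vartheta)$.

In this exact situation $\EE[1+M]=(1+\kappa)/2=a_1^+$. In view of \eqref{GV} we put $\Gamma^\pm=a_1^+-a_r^\pm$. For $r\geq2$ we have
\[
\Gamma^+\geq a_1^+-a_2^+=(a_1^+-a_1^-)/2\geq e^{-\vartheta_1}\geq e^{-2\vartheta-1}.
\]

The actual tree contains at most $r2^NN^{4r}$ such averages. By Hoeffding's inequality, each differs from its conditional mean by more than $1/N$ with probability at most $2e^{-N^2/2}$. So with probability at least $0.99$ none of them does. Both means in \eqref{means} are monotone and positively homogeneous, and all values lie in $[1,\kappa]$. Each layer thus adds a relative error $O(1/N)$ to $V_0$ and to $\EE[1+M]$. The total error is $O(r/N)\leq N^{-1/2}$.
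\end{proof}

\subsection{Information per Query}

Fix a budget $Q_0\geq2$, and let the sign $\bb$ of a tree of level $i$ be uniform. Consider a deterministic adaptive algorithm that reads a random number $\tau\leq Q_0$ of leaves. Let $\mu$ be the conditional mean of $\bb$ given its transcript. We say that level $i$ has \emph{rate} $\iota$ if
\[
\EE\mu^2\leq\iota\,\EE\tau
\]
for every such algorithm. Level $0$ has rate $1$.

\begin{prop}\label{rate}
If level $i-1$ has rate $\iota\in[1/Q_0,1]$, then level $i$ has rate
\[
c\,\eta^{-9}\,k^{-1}\log^2(kQ_0)\;\iota,
\]
where $c$ is an absolute constant.
\end{prop}

\begin{proof}
The sums $g^+$ and $g^-$ can be made to agree on half of the branches leaving each node. We keep them in agreement on the branches about which the algorithm has learned most, and we pay a price whenever this choice must be changed. All implied constants in this proof are absolute.

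\smallskip\noindent\emph{Step 1: weights of the queries.}
Let $\PP^{\bb,s}$ be the law given $\bb$ and the node signs $s$ of the top layer. Let $\PP_*$ be the law under which the subtrees have independent uniform signs. For a subtree $a$, let $\mu_a$ be the $\PP_*$-conditional mean of its sign given the labels read in it so far. Every transcript $T$ satisfies
\[
\PP^{\bb,s}(T)=\PP_*(T)\prod_a\big(1+\psi(g^{\bb}_a)\,\mu_a(T)\big).
\]
Suppose that query $t$ falls in $a$ and changes $\mu_a$ to $\mu_a+\Delta_t$. Write $g=g_a^{\bb}$. Given the past, the law of the answer has density
\[
\frac{1+\psi(g)(\mu_a+\Delta_t)}{1+\psi(g)\mu_a}\in[\eta/2,\,2/\eta]
\]
with respect to its law under $\PP_*$. Replacing $g$ by $g'$ multiplies this density by $1+\zeta_t$, where
\begin{equation}\label{zeta}
\zeta_t=\frac{(\psi(g')-\psi(g))\,\Delta_t}{(1+\psi(g')\mu_a)\,(1+\psi(g)(\mu_a+\Delta_t))},\qquad|\zeta_t|\leq\eta^{-3}|g-g'|\,|\Delta_t| .
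\end{equation}

Give query $t$ the weight
\[
\mathsf w_t=\Delta_t^2+\EE_*[\Delta_t^2\,|\,\text{past}]+\iota\in[\iota,9].
\]
It is a function of the transcript. We claim that
\begin{equation}\label{wt}
\EE^{\bb,s}\sum_t\mathsf w_t\lesssim\eta^{-2}\iota\,\EE^{\bb,s}\tau .
\end{equation}
Fix $a$, and let $\PP'$ be $\PP^{\bb,s}$ with the sign of $a$ made uniform. Then $\eta\leq d\PP^{\bb,s}/d\PP'\leq2$. Under $\PP'$, condition on all other subtrees. The algorithm then acts on $a$ as a deterministic algorithm for level $i-1$, and $\mu_a$ is a martingale. If $\tau_a$ counts the queries in $a$, we get
\[
\EE'\sum_{t\text{ in }a}\Delta_t^2=\EE'\mu_a^2\leq\iota\,\EE'\tau_a .
\]
Now return to $\PP^{\bb,s}$, sum over $a$, and use $\EE_*[\Delta_t^2|\text{past}]\leq(2/\eta)\,\EE^{\bb,s}[\Delta_t^2|\text{past}]$. This proves \eqref{wt}.

\smallskip\noindent\emph{Step 2: preferred sides.}
A query passes through $k$ nodes of the top layer. It leaves such a node by the \emph{side} $xy\in\{\pm1\}$, where $(x,y)$ is the next pair in its address. Let $\mathsf W_v^\pm$ be the total weight of the queries that have so far left $v$ by the side $\pm1$, and put $\mathsf W_v=\mathsf W_v^++\mathsf W_v^-$.

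Each node has a preferred side $o_v$, initially $+1$. Just before the first query through $v$, we reset $o_v$ to the side of that query. After each query, we reverse $o_v$ at every node where $\mathsf W_v^{-o_v}>2\mathsf W_v^{o_v}$. Such a reversal is called a \emph{switch}. The vector $o$ is a function of the transcript.

Before each query, $\mathsf W_v^{-o_v}\leq\frac23\mathsf W_v$ at all nodes. A node that the query leaves by the non-preferred side has been visited before, so its weight lies in $[1/Q_0,9Q_0]$. The weight drops by a factor of at least $3/2$ after each such node. Hence their number along one query is at most $\Lambda$, where $\Lambda\lesssim\log Q_0$.

At a switch, the newly preferred side has weight $\mathsf W'>2\mathsf W''$, where $\mathsf W''$ is the weight of the other side. At the previous switch of this node its weight was at most $\mathsf W''/2$. If there was no previous switch, it started from zero. So it has gained at least $\frac34\mathsf W'\geq\frac12\mathsf W_v$ in the meantime, all from queries that left $v$ by the non-preferred side. Consequently, with $\mathsf W_v$ evaluated at the time of the switch,
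\begin{equation}\label{sw}
\sum_{\rm switches}\mathsf W_v\leq2\Lambda\sum_t\mathsf w_t .
\end{equation}

\smallskip\noindent\emph{Step 3: a Hellinger affinity.}
Write $(so)_v=s_vo_v$. As the algorithm runs, we follow the quantity
\[
\mathcal A=\sum_T\avg_s\sqrt{\PP^{+,s}(T)\,\PP^{-,so}(T)} .
\]
The sum is over the current transcripts, including those at which the algorithm has stopped. Initially $\mathcal A=1$. Put $\PP^\pm=\avg_s\PP^{\pm,s}$. For each $T$, the map $s\mapsto so$ is a bijection, so $\mathcal A\leq\sum_T\sqrt{\PP^+(T)\PP^-(T)}$. At the end of the run, therefore,
\begin{equation}\label{hel}
\EE\mu^2=\sum_T\frac{(\PP^+(T)-\PP^-(T))^2}{2(\PP^+(T)+\PP^-(T))}\leq\sum_T\Big(\sqrt{\PP^+(T)}-\sqrt{\PP^-(T)}\Big)^2\leq2(1-\mathcal A).
\end{equation}
We bound the decrease of $\mathcal A$ caused by each kind of operation.

A reset changes nothing, because the probability of $T$ does not depend on the sign of an unvisited node.

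At a query, the terms $s_vx$ of $g^+$ and $s_vo_vy$ of $g^-$ agree whenever $xy=o_v$. The two sums thus differ by at most $2\sigma\Lambda$. Use \eqref{zeta} and $\sqrt{1+\zeta}\geq1+\zeta/2-\zeta^2/2$. The two conditional laws of the answer have affinity at least $1-4\eta^{-7}\sigma^2\Lambda^2\,\EE_*[\Delta_t^2|\text{past}]$. Since $\sqrt{pp'}\leq(p+p')/2$, all queries together decrease $\mathcal A$ by at most
\begin{equation}\label{loss1}
4\eta^{-7}\sigma^2\Lambda^2\,\EE\sum_t\mathsf w_t .
\end{equation}

Perform simultaneous switches one at a time. For a switch at $(T,v)$, put $f(s)=\sqrt{\PP^{+,s}(T)}$ and $f'(s)=\sqrt{\PP^{-,so}(T)}$. Let $s^v$ be $s$ with the sign at $v$ reversed, and let $\nabla f(s)=f(s)-f(s^v)$. The decrease of $\mathcal A$ is
\[
\avg_sf\,\nabla f'=\tfrac12\avg_s\nabla f\,\nabla f'\leq\tfrac14\avg_s\big((\nabla f)^2+(\nabla f')^2\big).
\]
The right side does not depend on $o$. Put $\mathsf R_v=\PP^{\bb,s^v}(T)/\PP^{\bb,s}(T)$, and use $(\sqrt p-\sqrt{p'})^2\leq(p+p')\min\{1,\log^2(p'/p)\}$. All switches together decrease $\mathcal A$ by at most
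\begin{equation}\label{loss2}
\EE\sum_{\rm switches}\min\{1,\log^2\mathsf R_v\}.
\end{equation}

\smallskip\noindent\emph{Step 4: the likelihood ratio of one node.}
Fix $\bb,s,v$, and work under $\PP^{\bb,s}$. We have $\mathsf R_v=\prod(1+\zeta_t)$, the product being over the queries through $v$. The $\zeta_t$ are martingale differences, and $|\zeta_t|\leq2\sigma\eta^{-3}|\Delta_t|$ by \eqref{zeta}. Put
\[
\mathsf S=\sum\zeta_t,\qquad\mathsf U=\sum\big(\zeta_t^2+\EE^{\bb,s}[\zeta_t^2|\text{past}]\big),\qquad\mathsf u=8\eta^{-7}\sigma^2\mathsf W_v .
\]
Then $\mathsf U\leq\mathsf u$. Since $e^{x-x^2/2}\leq1+x+x^2/2$ for all real $x$, the process $\exp(z\mathsf S-z^2\mathsf U/2)$ is a supermartingale for each real $z$. Put $\mathsf u_0=\sigma^2\iota$, and integrate $z$ against the centered normal law of variance $1/\mathsf u_0$. This shows that
\[
\sqrt{\frac{\mathsf u_0}{\mathsf U+\mathsf u_0}}\ \exp\frac{\mathsf S^2}{2(\mathsf U+\mathsf u_0)}
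\]
is a nonnegative supermartingale. It equals $1$ until $v$ is first visited. Call $v$ \emph{exceptional} if it ever exceeds $(kQ_0)^3$. Given that $v$ is visited, this has probability at most $(kQ_0)^{-3}$.

Suppose that $v$ is visited and is not exceptional. Then $1/(kQ_0)\leq\mathsf u_0\leq\mathsf u$. If $\mathsf u\leq1/4$, we obtain $\mathsf S^2\lesssim\mathsf u\log(kQ_0)$. In that case all $|\zeta_t|\leq1/2$, so $|\log\mathsf R_v|\leq|\mathsf S|+\mathsf u$. It follows that
\[
\min\{1,\log^2\mathsf R_v\}\lesssim\eta^{-7}\sigma^2\,\mathsf W_v\log(kQ_0).
\]
For $\mathsf u>1/4$ this inequality is trivial.

At most $k\tau$ nodes are visited, and each switches at most $Q_0$ times. So the exceptional nodes contribute at most $(kQ_0)^{-2}\EE\tau\leq\sigma^2\iota\,\EE\tau$ to \eqref{loss2}. Combining \eqref{sw}--\eqref{loss2}, we find
\[
\EE\mu^2\lesssim\eta^{-7}\sigma^2\log^2(kQ_0)\,\EE\sum_t\mathsf w_t+\sigma^2\iota\,\EE\tau .
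\]
Now \eqref{wt} and $\sigma^2=1/k$ finish the proof.
\end{proof}

\subsection{Consequences}

\begin{thm}\label{lower}
For every $\kappa>1$ there are $c_0,\eps_0>0$ such that, for $\eps\leq\eps_0$ and $N\geq\eps^{-4}$,
\[
Q(N,\eps)\geq\Big(\frac N{\log^{22}N}\Big)^{\lfloor\log_2(d-c_0)\rfloor}.
\]
In Example \ref{ex}, with a suitable known $D$, the same number of queries is needed to find any one of $\Gamma$, the optimal value and the multiplier within $\eps$ with probability $2/3$. This remains true under the promise that $\Gamma\geq1/c_0$.
\end{thm}

\begin{proof}
Take $r=\lfloor\log_2(d-c_0)\rfloor$. For small $\eps$ we have $r\geq2$ and $2^r\leq\vartheta^{-1}\log N$. Lemma \ref{gap} gives
\[
\Gamma^--\Gamma^+\geq\tfrac14e^{c_0\vartheta}\eps,
\]
and its error term is $N^{-1/2}\leq\eps^2$. Choose $c_0$ large. On the event of that lemma we then have $1/c_0\leq\Gamma\leq\kappa$, and an estimate of $\Gamma$ or of $\pm1/\Gamma$ within $\eps$ determines the sign $\bb$. A successful algorithm therefore guesses a uniform $\bb$ with probability at least $0.66$. By fixing its random seed we may assume that it is deterministic.

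Put $\iota_0=N^{-1}\log^{21}N$ and $Q_0=\lceil\iota_0^{-r}\rceil$. We have
\[
\eta^{-1}\lesssim4^r\lesssim\log^2N,\qquad k^{-1}\lesssim r/N,\qquad\log(kQ_0)\lesssim r\log N .
\]
The factor in Proposition \ref{rate} is thus $O(r^3N^{-1}\log^{20}N)$, which is at most $\iota_0$ for large $N$. By induction, level $r$ has rate $\iota_0^r$.

An algorithm with at most $\iota_0^{-r}/100$ queries therefore has $\EE|\mu|\leq1/10$. It guesses $\bb$ with probability at most $(1+\EE|\mu|)/2\leq0.55$. Finally, $\iota_0^{-r}/100\geq(N/\log^{22}N)^r$ for large $N$.
\end{proof}

\begin{remark}
The jumps of $M$ are not the source of the difficulty. Multiply $M$ by $\prod_j\chi_j(\omega_j)$, where $\chi_j:\RR\to[0,1]$ is smooth, vanishes near the cut points for $\omega_j$, and equals $1$ at distance more than $N^{-7}$ from them. The new weight is smooth, and its partial derivatives of order $p$ can be bounded by $c_pN^{7p}$. A query still reveals at most one label. Since $\PP(\chi_j(\omega_j)\neq1)\leq N^{-2}$, backward induction in \eqref{means} shows that $\Gamma$ changes by $O(1/N)$. Hence Theorem \ref{lower} also holds for these smooth weights.
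\end{remark}

We finally return to the invertibility assumption of \cite{GHLK}. Testing it involves only the second Taylor coefficient, and only one layer of the construction.

\begin{thm}\label{test}
Let $\eps$ be sufficiently small and $N\geq\eps^{-4}$. Under Assumption \ref{A}, suppose it is known that the least eigenvalue of $\Gamma$ is either at most $\eps$ or at least $2\kappa\eps$. One can decide which is the case, with probability at least $2/3$, using $O(\eps^{-2}N\log^2N)$ queries. Every algorithm that does so needs at least a positive constant times $N/\log^2N$ queries.
\end{thm}

\begin{proof}
Let $\widetilde\Gamma$ be the Gram matrix of the $\widetilde\rho_i$. Assumption \ref{A}(iii) gives $\Gamma\leq\widetilde\Gamma\leq\kappa\Gamma$. So the least eigenvalue of $\widetilde\Gamma$ is at most $\kappa\eps$ in the first case, and at least $2\kappa\eps$ in the second.

The matrix $\widetilde\Gamma$ is the quadratic part of the polynomial $\lambda\mapsto\|b+\sum_i\lambda_i\widetilde\rho_i\|^2$. By Lemma \ref{disc} and \eqref{mom}, its value at a fixed $\lambda$ is within $O(h^{1/3})$ of $-\ip{P_0^{(2)}\xi}\xi$, computed for the corresponding Lagrangian. Proposition \ref{coef} gives unbiased samples of this number with variance $O(1)$ and cost $O(N\log^2N)$. Averaging and aborting as in Theorem \ref{upper} proves the upper bound.

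For the lower bound take $r=1$. By Lemma \ref{gap}, with probability at least $0.99$ we have $\Gamma\leq\eps$ if $\bb=+1$, and $\Gamma\geq2\kappa\eps$ if $\bb=-1$. Proposition \ref{rate} with $Q_0=N$ shows that level $1$ has rate $O(N^{-1}\log^2N)$. The argument of Theorem \ref{lower} now applies.
\end{proof}

\section{Conclusions}

Under Assumption \ref{A}, in fixed dimensions, for small $\eps$ and $N\geq\eps^{-4}$, the dual of an SLQ problem with affine constraints has query complexity $N^{\log_2\log(1/\eps)+O(1)}$. For $N=\lceil\eps^{-4}\rceil$ this equals $\eps^{-4\log_2\log(1/\eps)+O(1)}$, which exceeds every polynomial in $1/\eps$. For fixed small $\eps$ and $N\to\infty$, every limit point of $\log Q(N,\eps)/\log N$ lies between $\lfloor\log_2(d-c_0)\rfloor$ and $\log_2(d+c_0)$. The growth in $N$ is caused by the control in the diffusion, since it disappears when $D=0$.

Three questions are not settled here. The first is the remaining gap of about one in the exponent. The second is the optimal dependence on the dimension of the state. The third is the effect of a modulus of continuity that is uniform in $N$, since the derivatives of our smooth hard instances grow polynomially with $N$.

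\end{document}
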